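# A Stable Representation Theorem for Qualitative Necessity

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier proved that the qualitative necessity orderings are the entrenchment orderings of connected Kripke models. We show that this representation tolerates errors. Let a random sentence be formed by including the cells of a finite partition independently, with arbitrary probabilities. If a relation violates each of three postulates with probability at most $\varepsilon$, then some connected model, possibly empty, reproduces it on a random pair of sentences except with probability $O(\sqrt\varepsilon)$. The constant is absolute, and the relation need not be transitive or connected. No finite list of sound postulates gives a better exponent over this class of distributions. We also prove a numerical version, in which degrees of necessity are recovered exactly outside a set of probability $O(\sqrt\varepsilon)$. For partially ordered models, in contrast, no finite list of sound postulates gives a bound that is independent of the partition and tends to zero with $\varepsilon$.

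## 1 Introduction

A representation theorem explains an agent's comparisons of sentences by a ranking of worlds. For qualitative necessity, Dubois (1986) gave such a result in the finite case. Boutilier (1992, Theorems 3 and 4), using a construction of Grove (1988), showed for a denumerable language that the orderings satisfying the postulates are just those determined by models of his modal logic CO. Related exact results for partial orders are due to Lindström and Rabinowicz (1991) and Halpern (1996).

These theorems require every instance of the postulates to hold. With $l$ propositional variables there are $2^{2^l}$ inequivalent sentences, so in practice the hypothesis can only be checked on a sample. We ask whether a relation that passes most checks must still be explained, for the most part, by a ranking of worlds.

We show that it must, when sentences are drawn from a product distribution on a finite algebra and the postulates are put in a suitable equivalent form. A failure rate of $\varepsilon$ yields a CO-model with error at most $1000\sqrt\varepsilon$ (Theorem 2). The bound does not depend on the size of the algebra, the sampling probabilities, or the number of degrees of necessity. Boutilier's representation follows from the case $\varepsilon=0$ by compactness.

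The closest earlier work on errors concerns two-valued functions and the AND test of Parnas, Ron and Samorodnitsky (2002). Nehama (2013) showed that a Boolean function of $n$ bits that preserves conjunction with probability $1-\varepsilon$ is $O((n\varepsilon)^{1/3})$-close to one that always does. Filmus, Lifshitz, Minzer and Mossel (2020) removed the dependence on $n$, for biases bounded away from $0$ and $1$, with a bound that is not polynomial in $\varepsilon$. Chase et al. (2022) and Alekseev and Filmus (2025) treat other operations and predicates. In our setting the AND test concerns a single belief set. An ordering involves unboundedly many belief sets, and when transitivity can fail they need not be nested. The main task is to repair them together, without a loss for each level and without taking a second square root.

Section 2 proves the representation theorem and shows that no finite list of sound postulates improves its exponent. Section 3 treats numerical degrees. It then takes up the partially ordered models that Boutilier proposed for further study, where exact representation remains possible but stability fails.

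## 2 A Stable Representation of Necessity

### 2.1 Orderings and Models

We identify logically equivalent propositional sentences, and read $A\succeq B$ as "$A$ is at least as necessary as $B$." Results for possibility follow by negating sentences and reversing the order.

**Definition (Boutilier 1992)** A *CO-model* $M=\langle W,R,\varphi\rangle$ consists of a set of worlds, a transitive and connected relation on it, and a valuation. Its *entrenchment ordering* is given by: $A\succeq_M B$ iff for every $\neg A$-world $w$ there is a $\neg B$-world $v$ with $wRv$.

As in Boutilier's footnote 7, we admit the empty model, which makes all sentences equally necessary.

A *qualitative necessity ordering* is a reflexive, connected, transitive relation (postulates N1–N3) such that $\bot\not\succeq\top$ (N4), $\top\succeq A$ for all $A$ (N5), and $B\succeq C$ implies $A\wedge B\succeq A\wedge C$ (N6). We use the following list.

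**(Q1)** $A\succeq B$ or $B\succeq A$.

**(Q2)** If $A\succeq B$ and $B\succeq C$, then $A\succeq C$.

**(Q3)** $C\succeq A\wedge B$ iff $C\succeq A$ or $C\succeq B$.

Apart from the nontriviality condition (N4), the lists are equivalent. Given (Q1) and (Q2), postulate (Q3) says that $A\wedge B$ is tied with the lower of $A$ and $B$, which gives (N5) and (N6). Conversely, (N5) and (N6) give $A\succeq A\wedge B$, and (N6) gives $A\wedge B\succeq A$ whenever $B\succeq A$. We will see that the choice of list matters once errors are allowed.

### 2.2 Sampled Postulates

**Definition** A *sampling scheme* consists of satisfiable, mutually exclusive and jointly exhaustive sentences $E_1,\dots,E_n$, called *cells*, and numbers $q_1,\dots,q_n\in(0,1)$. A *random sentence* is a disjunction of cells that includes each $E_j$ independently with probability $q_j$. The scheme is *uniform* if every $q_j$ is $1/2$.

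We identify these disjunctions with subsets of $\Omega=\{1,\dots,n\}$ and write $\mu$ for their distribution. Distinct letters in a probability statement denote independent random sentences.

**Definition** A relation has *defect at most* $\varepsilon$ if each of (Q1)–(Q3) fails with probability at most $\varepsilon$. The *distance* between two relations is the probability that exactly one of them holds of $(A,B)$.

A *filter* is a family $\uparrow S=\{A\subseteq\Omega:S\subseteq A\}$, or the empty family. Intersections of filters are filters. A *grading* is a map $N:2^\Omega\to\mathbb R$ that always satisfies the *minimum law*
$$N(A\cap B)=\min(N(A),N(B)).$$
Equivalently, every family $\{A:N(A)>s\}$ is a filter.

**Lemma 1** *For every grading $N$ there is a CO-model $M$ such that, for all $A,B\subseteq\Omega$, $A\succeq_M B$ iff $N(A)\ge N(B)$. It is nonempty unless $N$ is constant.*

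*Proof.* Put $r_j=N(\Omega\setminus\{j\})$ and $W=\{j:r_j<N(\Omega)\}$. Give world $j$ a valuation satisfying $E_j$, and let $iRj$ iff $r_j\le r_i$. Then $N(A)$ is the least $r_j$ with $j\in W\setminus A$, or $N(\Omega)$ if there is no such $j$. The equivalence follows. ∎

In particular, a relation satisfying (Q1)–(Q3) on a finite algebra agrees there with some $\succeq_M$, since any real function representing it is a grading.

### 2.3 Nearly Closed Belief Sets

For a family $F\subseteq2^\Omega$, let $d(F)$ be the least value of $\mu(F\triangle H)$ over filters $H$. Then
$$d(F)\le\mu(F),\qquad |d(F)-d(F')|\le\mu(F\triangle F').$$
We need an estimate of $d(F)$ that is linear in the error and uniform in the $q_j$. We derive it from the product test of Harrow and Montanaro (2013), in the following form.

**Theorem 1 (Soleimanifar and Wright 2022, Theorem 15)** *Let $f$ be a unit vector in a tensor product of $n$ finite-dimensional complex Hilbert spaces. Let $\sigma_j$ exchange the $j$th factors of two copies of this product, and let $P=\prod_j(I+\sigma_j)/2$. Then some tensor product $u=u_1\otimes\dots\otimes u_n$ of unit vectors satisfies*
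$$\|P(f\otimes f)\|^2\le\tfrac13\left(2+|\langle f,u\rangle|^4\right).$$

From now on $K=11000$.

**Lemma 2** *Suppose that the equivalence "$A\cap B\in F$ iff $A\in F$ and $B\in F$" fails with probability at most $\varepsilon$. Then $\mu(F)\,d(F)\le K\varepsilon$, and hence $d(F)\le\sqrt{K\varepsilon}$.*

*Proof.* Put $\alpha=\mu(F)$. It suffices to treat $\alpha,\varepsilon>0$. Let $\eta=\varepsilon/\alpha^2$. Since $d(F)\le\alpha$, we may assume $\eta<1/K$. We approximate the unit vector $f=1_F/\sqrt\alpha$ of $L^2(\mu)$ in three stages.

*A product function.* Let $V\subseteq L^2(\mu\times\mu)$ be the space of functions that depend only on $A\cap B$. It contains $1_F(A\cap B)/\alpha$, so $f\otimes f$ is within $\sqrt\eta$ of $V$. Exchanging a coordinate of $A$ with the same coordinate of $B$ preserves $A\cap B$. Thus the orthogonal projection $P$ fixes $V$, and $\|P(f\otimes f)\|^2\ge1-\eta$.

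Theorem 1 gives a product $u$ with $|\langle f,u\rangle|^4\ge1-3\eta>(1-\eta)^4$. Since $f\ge0$, we may replace each $u_j$ by its absolute value. Since the inequality is strict, we may then perturb the $u_j$ to be strictly positive unit vectors. We have $\|f-u\|^2\le2\eta$.

*A subcube.* Let $\nu=u^2\mu$, a product probability measure with factors $\nu_j$, and let $z=\sqrt\alpha\,u$. Then
$$\mathbb E_\nu(1_F/z-1)^2=\|f-u\|^2\le2\eta.$$
For $0\le t\le1$ we have $|z^{\mathrm it}-1|^2\le6(1_F/z-1)^2$ pointwise. Off $F$ this is clear. On $F$ it follows, with $y=\ln z$, from
$$|e^{\mathrm ity}-1|\le\min(2,|y|)\le\frac{2}{1-e^{-2}}\,|e^{-y}-1|.$$
Hence $z^{\mathrm it}$ has variance at most $12\eta$ under $\nu$. Put $c_j=\nu_j(0)\nu_j(1)$ and $\Delta_j=|\ln(u_j(1)/u_j(0))|$. By independence,
$$1-12\eta\le|\mathbb E_\nu z^{\mathrm it}|^2=\prod_j\bigl(1-2c_j(1-\cos t\Delta_j)\bigr).$$
Therefore $\sum_j2c_j(1-\cos t\Delta_j)\le-\ln(1-12\eta)\le13\eta$. Integrating over $t\in[0,1]$, and using $1-(\sin x)/x\ge\min(1,x^2)/7$, gives
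$$\sum_jc_j\min(1,\Delta_j^2)\le45.5\,\eta.$$

If $\Delta_j>1$, let $g_j$ be the normalized indicator of a point of larger $\nu_j$-measure. Then $1-\langle u_j,g_j\rangle^2=\min(\nu_j(0),\nu_j(1))\le2c_j$. If $\Delta_j\le1$, let $g_j=1$. Since $\max u_j\ge1$,
$$1-\langle u_j,g_j\rangle^2=c_j\left(\frac1{u_j(0)}-\frac1{u_j(1)}\right)^2\le c_j(e^{\Delta_j}-1)^2\le3c_j\Delta_j^2.$$
So $g=\bigotimes_jg_j$ satisfies $\langle u,g\rangle^2\ge1-136.5\eta$. It follows that $\|u-g\|^2\le273\eta$ and $\|f-g\|\le18\sqrt\eta$. The vector $g$ is the normalized indicator of $\{A:S\subseteq A,\ A\cap T=\emptyset\}$ for some disjoint $S$ and $T$.

*A filter.* The vector $g\otimes g$ is within $37\sqrt\eta$ of $V$. Projection onto $V$ is conditional expectation given $A\cap B$, and it acts separately on each cell. For $j\notin T$ it fixes $g_j\otimes g_j$. For $j\in T$ it sends $g_j\otimes g_j$ to a vector of squared norm $(1-q_j)/(1+q_j)$. Hence $\prod_{j\in T}(1-q_j)\ge1-37^2\eta$.

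This product equals $\langle g,h\rangle^2$, where $h$ is the normalized indicator of $H=\uparrow S$. So $\|g-h\|^2\le2\cdot37^2\eta$, and $\|f-h\|\le71\sqrt\eta$. Consequently
$$\frac{\mu(F\setminus H)}{\alpha}+\frac{\mu(H\setminus F)}{\mu(H)}\le\|f-h\|^2\le5041\eta<\frac12.$$
This gives $\mu(H)\le2\alpha$, and then $\mu(F\triangle H)\le10082\,\eta\alpha\le K\varepsilon/\alpha$. ∎

### 2.4 The Representation

We can now prove the main result.

**Theorem 2** *For every sampling scheme and every relation $\succeq$ of defect at most $\varepsilon$, there is a CO-model $M$, possibly empty, such that $\succeq_M$ is at distance at most $1000\sqrt\varepsilon$ from $\succeq$.*

We rank sentences by comparing them with randomly chosen pivots, and repair only the belief sets that the pivots determine. Random pivots are a familiar device for ordering inconsistent comparisons (Ailon, Charikar and Newman 2008). Here the point is that an error in a small belief set affects few comparisons, which offsets the factor $\mu(F)$ in Lemma 2.

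*Proof.* Put $\theta=\sqrt{K\varepsilon}$. The claim is trivial if $\theta>1$. There are finitely many relations on $2^\Omega$, so the case $\varepsilon=0$ follows from the case $\varepsilon>0$. Assume then that $0<\theta\le1$.

Let $U(C)=\{A:C\not\succeq A\}$. Postulate (Q3) says that $A\cap B\in U(C)$ iff $A,B\in U(C)$. Applying Lemma 2 for each $C$ and averaging, with Jensen's inequality for the second bound, gives
$$\mathbb E\bigl[\mu(U(C))\,d(U(C))\bigr]\le K\varepsilon,\qquad\mathbb E\,d(U(C))\le\theta.\tag{1}$$

Draw $m=\lfloor1/\theta\rfloor$ independent pivots $C_1,\dots,C_m$. List the families $U(C_j)$ in order of nonincreasing measure as $T_1,\dots,T_m$. Let $H_k$ be a filter nearest to $T_k$, and put $T_{m+1}=H_{m+1}=\emptyset$. Define
$$\rho(A)=\min\{k:A\notin T_k\},\qquad N(A)=\min\{k:A\notin H_k\}.$$
Since $\{N>k\}=H_1\cap\dots\cap H_k$, the map $N$ is a grading. Probabilities below are over the pivots as well as $A$ and $B$.

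*Step 1: the pivots locate $U(B)$.* We claim that
$$\delta:=\mathbb E\,\mu\bigl(U(B)\triangle T_{\rho(B)}\bigr)\le\frac1{m+1}+3m\varepsilon.\tag{2}$$
If $A\in T_{\rho(B)}\setminus U(B)$, then for some $j$ we have $C_j\succeq B$, $B\succeq A$ and $C_j\not\succeq A$. This violates (Q2), so
$$\mathbb E\,\mu\bigl(T_{\rho(B)}\setminus U(B)\bigr)\le m\varepsilon.\tag{3}$$

Write $s(C)=\mu(U(C))$ and $C_0=B$. By the order of the list, $\mu(T_{\rho(B)})$ is the largest $s(C_j)$ with $j\ge1$ and $C_j\succeq B$, or $0$ if there is none. For $t\in[0,1]$, call an index $i\in\{0,\dots,m\}$ *$t$-exposed* if:

- $s(C_i)>t$;
- $C_i$ is comparable with $C_j$ for every $j\ne i$; and
- no $j\ne i$ has both $s(C_j)>t$ and $C_j\succeq C_i$.

Two distinct indices cannot both be $t$-exposed. By symmetry, index $0$ is $t$-exposed with probability at most $1/(m+1)$. If $\mu(T_{\rho(B)})\le t<s(B)$, then either $0$ is $t$-exposed or $B$ is incomparable with some pivot. The latter has probability at most $m\varepsilon$. Integrating over $t$ gives
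$$\mathbb E\bigl[s(B)-\mu(T_{\rho(B)})\bigr]\le\frac1{m+1}+m\varepsilon.$$
Together with (3) and the identity $\mu(U\triangle T)=\mu(U)-\mu(T)+2\mu(T\setminus U)$, this proves (2).

*Step 2: $\rho$ approximates the relation.* Except with probability $\varepsilon+2\delta$, the sentences $A$ and $B$ are comparable and
$$A\in U(B)\iff A\in T_{\rho(B)},\qquad B\in U(A)\iff B\in T_{\rho(A)}.$$
Suppose this is so. If $\rho(A)>\rho(B)$, then $A\in T_{\rho(B)}$, so $B\not\succeq A$. If $\rho(A)=\rho(B)$, then $A\notin T_{\rho(B)}$, so $B\succeq A$. If $\rho(A)<\rho(B)$, then $A\not\succeq B$ by symmetry with the first case, so $B\succeq A$. Thus $B\succeq A$ iff $\rho(B)\ge\rho(A)$.

*Step 3: $N$ approximates $\rho$.* The maps $N$ and $\rho$ compare $A$ and $B$ in the same way unless one of these sentences lies in $T_k\triangle H_k$ for some $k\le\min(\rho(A),\rho(B))$. The probability of that event is at most
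$$2\sum_k\Pr\bigl[A\in T_k\triangle H_k,\ k\le\rho(B)\bigr].$$
Separate the case $k<\rho(B)$, in which $B\in T_k$, from the case $k=\rho(B)$. Since $A$, $B$ and the pivots are independent, the last expression is at most
$$2\,\mathbb E\sum_{k\le m}\mu(T_k)\,d(T_k)+2\,\mathbb E\,d(T_{\rho(B)})\le2Km\varepsilon+2(\theta+\delta).$$
Here we used (1) and the inequality $d(T_{\rho(B)})\le d(U(B))+\mu(U(B)\triangle T_{\rho(B)})$.

By Steps 2 and 3, the expected distance between $\succeq$ and the ordering given by $N$ is at most $\varepsilon+4\delta+2Km\varepsilon+2\theta$. Now $1/(m+1)\le\theta$ and $\varepsilon\le m\varepsilon\le\theta/K$. By (2), the expected distance is at most
$$(8+13/K)\,\theta<1000\sqrt\varepsilon.$$
Some choice of pivots does at least this well, and Lemma 1 supplies the model. ∎

To recover Boutilier's Theorem 4, let $\succeq$ be a qualitative necessity ordering. Take the uniform scheme whose cells are the valuations of the first $l$ variables. The defect is zero, so some CO-model agrees with $\succeq$ on all sentences in those variables, and it is nonempty by (N4). Being a CO-model is a first-order condition, as is each statement $A\succeq_M B$. Compactness therefore gives one model for the whole language.

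### 2.5 Sharpness

A *postulate in $k$ variables* is a truth-functional combination of statements $s\succeq t$ and $s\vdash t$, where $s$ and $t$ are Boolean terms in those variables. It is *sound* for a class of models if all its instances hold in every nonempty model of the class. A finite list of postulates can be conjoined into one.

A sound postulate holds at $(A_1,\dots,A_k)$ whenever $\succeq$ agrees, on the algebra these sentences generate, with the ordering of a nonempty model in the class. This lets us bound the power of all postulates at once.

**Theorem 3** *For every integer $\ell\ge8$ there are a sampling scheme and a relation $\succeq$ such that:*

*(a) every postulate in $k$ variables that is sound for CO-models fails with probability at most $37k^3/\ell^2$;*

*(b) $\succeq$ is at distance at least $1/(36\ell)$ from every transitive relation.*

*Hence no finite list of sound postulates gives Theorem 2 with an exponent greater than $1/2$.*

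The example is an agent who cannot perceive small differences, as in Luce (1956). For a comparable square root in tournaments, see Fox and Sudakov (2008).

*Proof.* Take $n=\ell^2$ and $q_j=1-1/n$. Let $h(A)$ be the least cell not in $A$, with $h(\Omega)=\infty$. Put $A\succeq B$ iff $h(A)\ge h(B)-3\ell$. This relation satisfies (Q1), (Q3) and (N4) without exception.

(a) Draw $A_1,\dots,A_k$. Let $Z$ consist of cell $1$ and all cells omitted by some $A_i$. Each cell is omitted by some $A_i$ with probability at most $k/n$. For each $x$ there are at most $18n$ pairs $y,z$ with $x<y<z\le x+6\ell$. So, except with probability
$$\frac kn+18n\left(\frac kn\right)^2+18n^2\left(\frac kn\right)^3\le\frac{37k^3}n,$$
cell $1$ belongs to every $A_i$ and $Z$ contains no such triple $x,y,z$.

In that event, the atom $\bigcap_iA_i$ of the generated algebra contains cell $1$, and all other atoms are subsets of $Z$. Hence $h$ takes values in $Z\cup\{\infty\}$ on this algebra. A failure of (Q2) there would require a triple of the excluded kind. So (Q1)–(Q3) and (N4) hold on the algebra, and Lemma 1 gives a nonempty model agreeing with $\succeq$ on it.

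(b) For $1\le j\le\ell$ let $\mathcal A_j=\{A:(j-1)\ell<h(A)\le j\ell\}$. Then
$$\mu(\mathcal A_j)\ge\frac\ell n\left(1-\frac1n\right)^{n-1}\ge\frac1{3\ell}.$$
For $A\in\mathcal A_j$, $B\in\mathcal A_{j+2}$ and $C\in\mathcal A_{j+4}$, we have $A\succeq B$, $B\succeq C$ and $A\not\succeq C$. A transitive relation must change one of these three comparisons. Averaging over such triples shows that it differs from $\succeq$ on measure at least $1/(9\ell^2)$ within
$$(\mathcal A_j\times\mathcal A_{j+2})\cup(\mathcal A_{j+2}\times\mathcal A_{j+4})\cup(\mathcal A_j\times\mathcal A_{j+4}).$$
Each rectangle occurs for at most two values of $j\le\ell-4$. The distance is therefore at least $(\ell-4)/(18\ell^2)\ge1/(36\ell)$. ∎

Two further examples explain the hypotheses of Theorem 2. The first uses the gap between the typical sizes of $A$ and $A\cap B$, as do the examples of Filmus et al. (2020).

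**Example** Take the uniform scheme, fix $k\ge1$, put $a=2^{-k}$ and $J=\{1,\dots,k\}$, and let $n\to\infty$. Let $N$ be the indicator of
$$F=\{A:|A|>3n/8,\ A\cap J=\emptyset\}\cup\{\Omega\},$$
and order sentences by $N$. Since $A\cap B\in F$ with probability $o(1)$, the minimum law and (Q3) fail with probability at most $a^2+o(1)$.

For all but two members $A$ of $F$ we have $N(A)>N(A\cup J)$, and these pairs $\{A,A\cup J\}$ are disjoint. Gradings are monotone, so every grading differs from $N$ with probability at least $a-o(1)$. Likewise, for each $B\notin F$, an entrenchment ordering must differ from $\succeq$ at $(B,A)$ or at $(B,A\cup J)$. Its distance is thus at least $a(1-a)-o(1)$.

So the square root is needed for (Q1)–(Q3) even under uniform sampling. Moreover, this ordering satisfies (N1)–(N5) exactly and violates (N6) with probability $o(1)$. We could not have used (N6) in place of (Q3).

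**Example** Independence of the cells cannot simply be dropped. Let $\Omega=\{1,2,3\}$, rank all nonempty sets equally and above $\emptyset$, and sample uniformly from $\emptyset$ and the three two-element sets. No sampled instance of (Q1)–(Q3) fails. But no entrenchment ordering puts all three two-element sets strictly above their intersection.

## 3 Degrees and Partial Orders

### 3.1 Degrees

Suppose now that an agent reports numerical degrees of necessity. We would like to preserve the numbers themselves. Theorem 2 does not give this, since its proof retains only about $1/\sqrt\varepsilon$ ranks, while the agent may use arbitrarily many.

**Theorem 4** *For every sampling scheme, if $N:2^\Omega\to\mathbb R$ violates the minimum law with probability at most $\varepsilon$, then there is a grading $N'$, taking only values of $N$, such that*
$$\Pr[N(A)\ne N'(A)]\le14000\sqrt\varepsilon.$$

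We do not impose the normalizations $N'(\bot)=0$ and $N'(\top)=1$. The exponent is optimal by the first example above. We begin with the case in which the largest degree is also very common.

**Lemma 3** *Suppose that $N$ violates the minimum law with probability at most $\varepsilon\le1/(1000K)$, and takes its largest value $t$ with probability at least $9/10$. Then some grading, taking only values of $N$, differs from $N$ with probability at most $40K\varepsilon$.*

*Proof.* By Lemma 2, $\{N=t\}$ is within $2K\varepsilon$ of a filter $\uparrow S$, which has measure at least $4/5$. Write a sentence $A$ as $(X,a)$, where $X=S\setminus A$ and $a=A\setminus S$. The two parts are independent, and the intersection of $(X,a)$ and $(Y,b)$ is $(X\cup Y,a\cap b)$. The law $\lambda$ of $X$ is a product measure with $\lambda(\emptyset)\ge4/5$.

We first eliminate the second part. We have $N(\emptyset,b)\ne t$ with probability at most $\frac52K\varepsilon$. The pair $(X,a),(\emptyset,b)$ violates the minimum law with probability at most $\frac54\varepsilon$. So $N(X,a)\ne N(X,a\cap b)$ with probability at most $3K\varepsilon$. By symmetry, $N(X,a)\ne N(X,b)$ with probability at most $6K\varepsilon$. Fixing a suitable $b$, we obtain $v(X)=N(X,b)$ with
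$$\Pr[N(X,a)\ne v(X)]\le6K\varepsilon.$$
Clearly $v\le t$. Also $v(\emptyset)=t$, since otherwise $4/5\le\mu(\uparrow S)\le8K\varepsilon$.

For independent $(X,a)$ and $(Y,a')$, the equation $N(X\cup Y,a\cap a')=\min(v(X),v(Y))$ fails with probability at most $13K\varepsilon$. Fixing suitable $a$ and $a'$, we obtain a function $g$ for which
$$g(X\cup Y)=\min(v(X),v(Y))\tag{4}$$
fails with probability at most $13K\varepsilon$.

Let $v'(X)=\min(\{t\}\cup\{v(\{j\}):j\in X\})$ and $\mathcal B=\{X:v(X)\ne v'(X)\}$. Each $Z\in\mathcal B$ has at least two elements, so we may choose a partition of it into nonempty sets $X_Z$ and $Y_Z$. If (4) holds at both $(Z,\emptyset)$ and $(X_Z,Y_Z)$, then $v(Z)=\min(v(X_Z),v(Y_Z))$. In that case $X_Z$ or $Y_Z$ belongs to $\mathcal B$.

As $Z$ varies, all these pairs are distinct, and $\lambda(Z)\lambda(\emptyset)=\lambda(X_Z)\lambda(Y_Z)$. Summing over $Z\in\mathcal B$ gives
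$$\lambda(\mathcal B)\lambda(\emptyset)\le13K\varepsilon+2\lambda(\mathcal B)\bigl(1-\lambda(\emptyset)\bigr).$$
Hence $\lambda(\mathcal B)\le32.5K\varepsilon$. The map $(X,a)\mapsto v'(X)$ is the required grading. ∎

*Proof of Theorem 4.* Put $\tau=\sqrt{1000K\varepsilon}$. As $4\tau\le14000\sqrt\varepsilon$, it suffices to obtain error at most $4\tau-\tau^2$ whenever $\tau\le1$. We use induction on $|\Omega|$, with the trivial base case $\Omega=\emptyset$.

Let $t$ be the largest value of $N$ with $\mu\{N\ge t\}\ge9/10$. Put $F=\{N>t\}$ and $\alpha=\mu(F)$, so that $\alpha<9/10$. Truncation creates no new violations of the minimum law. Lemma 3 therefore gives a grading $N_1\le t$ that differs from $\min(N,t)$ with probability at most $0.04\tau^2$. If $\alpha\le2\tau$, take $N'=N_1$. Its error is at most $2\tau+0.04\tau^2\le4\tau-\tau^2$.

Suppose $\alpha>2\tau$. Lemma 2 gives a filter $H$ with
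$$\mu(F\triangle H)\le\frac{\tau^2}{1000\alpha}\le\frac\alpha{4000}.$$
Its measure $\beta$ satisfies $\tau<\beta<0.91$ and $\beta\le2\alpha$. In particular $H=\uparrow S$ for some nonempty $S$. Conditioned on $H$, the measure $\mu$ is a product measure on the subsets of $\Omega\setminus S$, and the minimum law fails with probability at most $\varepsilon/\beta^2$. By induction there is a grading $N_2$ on $H$ with conditional error at most $4\tau/\beta-\tau^2/\beta^2$. Define
$$N'(A)=\begin{cases}N_1(A)&\text{if }N_1(A)<t,\\ t&\text{if }N_1(A)=t\text{ and }A\notin H,\\ \max(t,N_2(A))&\text{if }N_1(A)=t\text{ and }A\in H.\end{cases}$$

For $s<t$ we have $\{N'>s\}=\{N_1>s\}$. For $s\ge t$ we have $\{N'>s\}=\{N_1=t\}\cap\{A\in H:N_2(A)>s\}$. These are filters, so $N'$ is a grading, and it takes only values of $N$.

Finally, $N'(A)=N(A)$ unless $N_1(A)\ne\min(N(A),t)$, or $A\in F\triangle H$, or $A\in H$ and $N_2(A)\ne N(A)$. The error is therefore at most
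$$0.04\tau^2+\frac{0.002\tau^2}\beta+4\tau-\frac{\tau^2}\beta\;\le\;4\tau-\frac{0.958\tau^2}\beta\;\le\;4\tau-\tau^2.\qquad∎$$

### 3.2 Partial Orders

Boutilier suggests modeling partially ordered possibility with *CT4O-models*, in which $R$ need only be reflexive and transitive. We define $\succeq_M$ as before. The corresponding postulates are those of Lindström and Rabinowicz (1991): transitivity, together with the following.

**(P1)** If $B\vdash A$, then $A\succeq B$.

**(P2)** If $A\succeq C$ and $B\succeq C$, then $A\wedge B\succeq C$.

They are sound, and on a finite algebra they suffice for exact representation. To see this, let $C^\circ=\bigcap\{A:A\succeq C\}$, so that $A\succeq C$ iff $C^\circ\subseteq A$. For each $C$ take a cluster of mutually accessible worlds, one for each atom contained in $C^\circ$, and allow no access between clusters. The cluster for $C$ contains a $\neg A$-world iff $A\not\succeq C$. Thus $A\succeq_M B$ iff $B\succeq C$ implies $A\succeq C$ for every $C$, which holds iff $A\succeq B$. The model is nonempty if $\bot\not\succeq\top$.

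One might therefore expect an analogue of Theorem 2. There is none, whatever finite list of sound postulates is used.

**Theorem 5** *There are relations $\succeq_n$ on the uniform schemes with $n$ cells such that, as $n\to\infty$:*

*(a) every fixed postulate that is sound for CT4O-models fails with probability $o(1)$;*

*(b) $\succeq_n$ is at distance at least $1/2-o(1)$ from the ordering of every CT4O-model.*

The construction adapts a standard obstacle to testing monotonicity (Fischer et al. 2002).

*Proof.* Let
$$\mathcal D=\{C:|C|\le n/2-n^{2/3}\}\cup\{C:1\in C,\ |C|\le n/2+n^{2/3}\},$$
and put $A\succeq_n C$ iff $C\subseteq A$ or $C\in\mathcal D$. This relation satisfies (P1) and (P2), and $\bot\not\succeq_n\top$ for large $n$.

(a) Fix $k$. With probability $1-o(1)$, every atom of the algebra generated by $k$ random sentences has more than $2n^{2/3}$ cells. Within such an algebra $\mathcal D$ is closed downward, since a proper subset of a member of $\mathcal D$ has fewer than $n/2-n^{2/3}$ cells.

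Transitivity follows on this algebra. Indeed, suppose $A\succeq_n B\succeq_n C$. If $C\in\mathcal D$, then $A\succeq_n C$. Otherwise $C\subseteq B$, so $B\notin\mathcal D$, and hence $C\subseteq B\subseteq A$. The construction above now gives a nonempty CT4O-model agreeing with $\succeq_n$ on the algebra.

(b) Partition all pairs of sentences into couples $\{(A,C),(A,C\cup\{1\})\}$ with $1\notin C$. For a fraction $1-o(1)$ of these couples we have $C\not\subseteq A$ and $\bigl||C|-n/2\bigr|<n^{2/3}-1$. For each such couple, $A\succeq_n C\cup\{1\}$ but $A\not\succeq_n C$. In any model, $A\succeq_M C\cup\{1\}$ implies $A\succeq_M C$. So $\succeq_M$ differs from $\succeq_n$ on at least one pair of each such couple. ∎

## 4 Concluding Remarks

Under independent sampling of cells, a ranking of worlds accounts for almost all comparisons of an agent who almost always obeys (Q1)–(Q3). The error is of order $\sqrt\varepsilon$, uniformly over schemes, and no finite list of sound postulates improves that exponent. Numerical degrees can be retained at the same cost. Connectedness plays a part here that the exact theory does not reveal: partially ordered models also have a simple exact characterization on finite algebras, but no finite stable one.

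Several questions remain. We have not tried to optimize the constants. Some restriction on the distribution of sentences is necessary, but full independence may be more than is needed. It would also be useful to know which classes of models between CO and CT4O admit a stable representation.
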